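\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ct}{\mathcal{C}_t}
\newcommand{\vals}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Near-Optimal Auctions from Monopoly Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morgenstern and Roughgarden proved that, in every single-parameter setting with independent bounded valuations, some $t$-level auction with small $t$ is nearly optimal, and that such an auction can be learned from polynomially many samples. This paper proves both statements with one elementary argument. We place each bidder's thresholds at the prices that a monopolist would charge her at $t$ different production costs. The optimality of these prices yields two inequalities, which bound the revenue of our auction from below and the revenue of every auction from above. Each inequality involves a single bidder and is linear in her distribution, so it survives sampling error. The argument needs no characterization of optimal auctions, no uniform convergence over auctions, and no comparison of $n$-dimensional distributions. It also gives sample bounds that scale with $\eps^{-2}$ instead of the original $\eps^{-3}$.
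\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who wants to run a revenue-maximizing auction rarely knows the distribution $F$ of the bidders' valuations. She is more likely to have samples from it. Morgenstern and Roughgarden~\cite{MR15} showed that polynomially many samples are enough, whatever the constraints on which bidders can win together. They did so through \emph{$t$-level auctions}, which compare each bid with $t$ thresholds and choose the winners from the results of these comparisons.

Their proof has two halves. The \emph{representation error} of $t$-level auctions is bounded by rounding Myerson's optimal auction~\cite{Mye81}, which requires the theory of ironed virtual values. The \emph{learning error} is bounded by estimating the pseudo-dimension of the class and applying a uniform convergence theorem.

This paper replaces both halves by an observation about one bidder. Suppose that a seller computes her best posted price for each of several production costs. The inequalities which say that these prices are optimal telescope, and their sums certify that the auction with these prices as thresholds is nearly optimal. The certificate remains approximately valid for any distribution that gives about the same mass to each interval. Learning an auction therefore reduces to estimating the masses of intervals on a line.

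\subsection{Our Contributions}

The main result of~\cite{MR15} is that, in each of the four settings below and for every product distribution, there is a near-optimal $t$-level auction, and one can be learned from the stated number of samples. There are $n$ bidders. Near-optimal means within a factor $1-\eps$ of the optimal expected revenue in the first three rows, and within an additive $\eps$ in the last.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
Setting & Levels $t$ & Samples in \cite{MR15} & Samples here & Theorem\\ \hline
single item, $[1,H]$ & $O(\frac1\eps+\log_{1+\eps}H)$ & $\tilde O(nH^2/\eps^3)$ & $\tilde O(nH^2/\eps^2)$ & \ref{thm:matroid}\\
matroid, $[1,H]$ & $O(\frac1\eps+\log_{1+\eps}H)$ & $\tilde O(n^3H^2/\eps^3)$ & $\tilde O(nH^2/\eps^2)$ & \ref{thm:matroid}\\
single item, MHR & $\tilde O(1/\eps)$ & $\tilde O(n/\eps^3)$ & $\tilde O(n/\eps^2)$ & \ref{thm:mhr}\\
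arbitrary, $[0,H]$ & $O(n^2H/\eps)$ & $\tilde O(n^5H^3/\eps^3)$ & $\tilde O(n^3H^2/\eps^2)$ & \ref{thm:general}
\end{tabular}
\end{center}

Our primary contribution is a proof of this result from first principles. It consists of the three lemmas of Section~\ref{sec:core}: a telescoping sum, a summation over bidders, and a Chernoff bound. Each row then follows by choosing the costs, with a short tail estimate in the MHR case. Our bounds on $t$ and on the number of samples are at least as good as the original ones, including logarithmic factors and the dependence on the failure probability. The thresholds are computed in time polynomial in $n$, $t$ and the number of samples.

The pseudo-dimension plays no part in this proof. The bound $O(nt\log nt)$ of~\cite{MR15} is nevertheless of interest, since it shows that empirical revenue maximization also succeeds. Section~\ref{sec:pdim} recovers both facts, with the bound improved to $O(nt\log 2n)$. That section only shortens the original counting argument.

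\subsection{Related Work}

Several simpler routes to polynomial sample complexity are known. Syrgkanis~\cite{Syr17} avoids the pseudo-dimension by observing that empirically optimal thresholds can be placed at sample values. His proof uses symmetrization, and it quotes the representation theorem of~\cite{MR15}.

Devanur, Huang and Psomas~\cite{DHP16}, Gonczarowski and Nisan~\cite{GN17}, and Gonczarowski and Weinberg~\cite{GW18} round valuations to a grid and take a union bound over finitely many auctions. Guo, Huang, Tang and Zhang~\cite{GHTZ21} give the simplest earlier proof that we know. After rounding, they show that the product of the empirical marginals is close to the true distribution in total variation, using Hellinger distance and a vector Bernstein inequality. Each of these proofs needs one theorem saying that rounding nearly preserves the optimal revenue, and another about generalization over $n$-dimensional profiles. We need neither, and we obtain the representation theorem for $t$-level auctions in the same step.

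The rate $\eps^{-2}$ is not new. Roughgarden and Schrijvers~\cite{RS16} obtained it for i.i.d.\ bidders in matroid settings, by estimating a single ironed revenue curve. Guo, Huang and Zhang~\cite{GHZ19} proved nearly tight bounds for non-identical bidders in matroid settings, with a better dependence on $H$ than ours for valuations in $[1,H]$. Chen, Huang, Majdi and Yan~\cite{CHMY22} proved nearly tight additive bounds for arbitrary settings. The last two papers run Myerson's auction on a deliberate underestimate of $F$. They use exact or approximate revenue monotonicity for that auction, and separately compare the optimal revenues of the two distributions.

The closest precursor of our argument is Lemma~3.6 of~\cite{CHMY22}. For an underestimate of one bidder's distribution, it bounds her estimated virtual values above a price by the true revenue of that price, much as in our inequality~\eqref{eq:lower}. We pair this kind of inequality with an opposite one that bounds the optimal revenue. We also derive both directly from the optimality of posted prices, without ironing or underestimation. The link between optimal auctions and monopoly pricing is due to Bulow and Roberts~\cite{BR89}; see Monteiro and Svaiter~\cite{MS10} for virtual values without densities.

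\section{Preliminaries}\label{sec:prelim}

\paragraph{Bayesian Auction Design}
A \emph{single-parameter setting} is a family $\X$ of subsets of $\{1,\dots,n\}$, the feasible sets of winners, with $\emptyset\in\X$. Let $r\ge1$ be the largest size of a feasible set. The setting is \emph{downward closed} if subsets of feasible sets are feasible; single-item and matroid settings are examples. The valuation profile $\vals=(v_1,\dots,v_n)$ is drawn from $F=F_1\times\dots\times F_n$. As in~\cite{MR15}, each $F_i$ is a continuous distribution on $[0,\infty)$. We write $F_i(I)$ for the mass of an interval $I$, and $\E[g;\,v\ge p]$ for $\E[g\cdot\one\{v\ge p\}]$.

A \emph{truthful auction} offers each bidder $i$ a price $p_i\in[0,\infty]$ that depends only on the other bids. She wins and pays $p_i$ if $v_i\ge p_i$, and otherwise loses and pays nothing. (Ties have probability zero.) The set of winners must be feasible. We write $\rev(\A)$ for the expected revenue of $\A$ under $F$, and $\opt$ for its supremum over truthful auctions.\footnote{Our upper bound on $\opt$ also holds for randomized and Bayesian incentive-compatible, individually rational auctions. By the payment identity~\cite{Mye81}, a bidder in such an auction wins with the same interim probability as under some random posted price independent of $v_i$, and pays no more in expectation. Inequality~\eqref{eq:upper} can be averaged over that price.}

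\paragraph{$t$-Level Auctions}
Fix \emph{scores} $\Phi_0<\dots<\Phi_{t-1}$ and a tie-breaking order on $\X$. An auction of the class $\Ct$ is specified by thresholds $0\le\ell_{i,0}\le\dots\le\ell_{i,t-1}$ for each bidder $i$. Her \emph{level} is the largest $\tau$ with $\ell_{i,\tau}\le v_i$, or $-1$ if there is none. Call a feasible set \emph{eligible} if it has no bidder of level $-1$. The auction selects the eligible set with the largest total score, where a bidder of level $\tau$ scores $\Phi_\tau$.

Raising a winner's level adds the same amount to every set that contains her, so she still wins. Charging each winner her smallest winning bid therefore gives a truthful auction, in which \emph{the price offered to a bidder is one of her thresholds or $\infty$}.\footnote{These are the auctions of~\cite{MR15}. In a matroid setting with $\Phi_0=0$, break ties in favor of larger $\sum_{i\in X}2^{-i}$. The rule is then the greedy algorithm by level with lexicographic tie-breaking, and for one item it selects the first bidder of highest nonnegative level. In general settings, \cite{MR15} selects $\emptyset$ whenever some bidder has level $-1$. The auctions we construct take that form after adding one bottom level with threshold $0$ and score $-nH$. Since our scores are at most $H$, a set containing a bidder of this level has negative total score and is never selected.}

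\section{$t$-Level Auctions from Monopoly Prices}\label{sec:core}

Section~\ref{sec:construction} builds a $t$-level auction from any estimate $G$ of $F$. Section~\ref{sec:revenue} bounds its revenue loss when $G$ is accurate on intervals, and Section~\ref{sec:sampling} shows that samples provide such an estimate.

\subsection{The Construction}\label{sec:construction}

Fix a price cap $H>0$ and numbers $\Phi_0<\dots<\Phi_{t-1}<\Phi_t=H$. We always take $\Phi_0=0$ if $\X$ is downward closed, and $\Phi_0=-(r-1)H$ otherwise. Thus the range $B=H-\Phi_0$ is $H$ or $rH$.

Let $G=(G_1,\dots,G_n)$ be any distributions on $[0,\infty)$, possibly with atoms. The auction $\A_G\in\Ct$ has thresholds
\[
\ell_{i,\tau}=\text{the largest } p\in[0,H] \text{ that maximizes } (p-\Phi_\tau)\,G_i([p,\infty)).
\]
In words, $\ell_{i,\tau}$ is the monopoly price for bidder $i$ when serving her costs $\Phi_\tau$.

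This price exists: the profit is at most $0$ for $p<\Phi_\tau$, and is nonnegative and upper semicontinuous on $[\max(\Phi_\tau,0),H]$. The thresholds are nondecreasing in $\tau$, because raising the cost reduces the profit of a lower price at least as much as that of a higher one. If $G_i$ is the empirical distribution of some samples, then each threshold is a sample value or $H$, and can be found by trying them all.

\begin{example}
Let $(\Phi_0,\dots,\Phi_3)=(0,2,4,6)$, and let a bidder's samples be $3,3,3,4,6$. The prices $3,4,6$ earn profits $(3,1.6,1.2)$ at cost $0$, $(1,0.8,0.8)$ at cost $2$, and $(-1,0,0.4)$ at cost $4$. Her thresholds are $3,3,6$, so bids of $3$ and $4$ are treated alike.
\end{example}

\begin{remark}[Connection to ironing]
A monopolist equates marginal revenue with cost, and marginal revenue is virtual value~\cite{BR89}. So $\ell_{i,\tau}$ is where the ironed virtual value crosses $\Phi_\tau$, which is also where~\cite{MR15} places its thresholds. We never use this fact.
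\end{remark}

\subsection{The Revenue of $\A_G$}\label{sec:revenue}

If the value $v$ gives bidder $i$ level $\tau$, put $\phi_i^+(v)=\Phi_{\tau+1}$ and, provided $\tau\ge0$, put $\phi_i^-(v)=\Phi_\tau$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:telescope}
For every bidder $i$,
\begin{align*}
\E_{G_i}[\,p-\phi_i^+(v);\ v\ge p\,]&\le0\quad\text{for every }p\in[0,H],\\
\E_{G_i}[\,p-\phi_i^-(v);\ v\ge p\,]&\ge0\quad\text{for every }p\in\{\ell_{i,0},\dots,\ell_{i,t-1}\}.
\end{align*}
\end{lemma}

\begin{proof}
Drop the index $i$. Let $q(p)=G([p,\infty))$ and $R(p)=p\,q(p)$, and put $\ell_t=\infty$ and $q(\infty)=R(\infty)=0$. For $0\le\tau\le t$, the price $\ell_\tau$ maximizes $R-\Phi_\tau q$ over $[0,H]\cup\{\infty\}$, since the optimal profit is nonnegative and is zero at cost $\Phi_t=H$. Hence, for $p\in[0,H]$,
\begin{align*}
R(p)-R(\ell_{\tau+1})&\le\Phi_{\tau+1}\,\big(q(p)-q(\ell_{\tau+1})\big) &&(-1\le\tau<t),\\
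R(\ell_\tau)-R(\ell_{\tau+1})&\ge\Phi_\tau\,\big(q(\ell_\tau)-q(\ell_{\tau+1})\big) &&(0\le\tau<t).
\end{align*}
Cut $[p,\infty)$ at the thresholds, apply the first inequality at the left endpoint of each piece, and add. The left sides telescope, giving $R(p)\le\E_G[\phi^+(v);\,v\ge p]$. If $p$ is a threshold, the second inequality gives $R(p)\ge\E_G[\phi^-(v);\,v\ge p]$ in the same way.
\end{proof}

Call $G$ \emph{$\eta$-accurate} if there are $\gamma\in[0,1]$ and $\beta_1,\dots,\beta_n\ge0$ such that
\begin{equation}\label{eq:accurate}
|G_i(I)-F_i(I)|\le\gamma F_i(I)+\beta_i\ \text{ for all $i$ and all intervals $I$},
\qquad
2\gamma rH+B\sum_i\beta_i\le\eta .
\end{equation}
In particular, $F$ itself is $\eta$-accurate for every $\eta\ge0$. To allow for unbounded valuations, let $T_i=\sup_{p>H}p\,F_i([p,\infty))$ and $T=\sum_iT_i$. These are zero when valuations are at most $H$.

\begin{lemma}\label{lem:revenue}
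Let $a,b\ge0$ satisfy $\Phi_{\tau+1}\le(1+a)\Phi_\tau+b$ for $0\le\tau<t$. If $G$ is $\eta$-accurate, then
\[
\opt\le(1+a)\big(\rev(\A_G)+\eta\big)+rb+\eta+T .
\]
\end{lemma}

\begin{proof}
We first move Lemma~\ref{lem:telescope} from $G_i$ to $F_i$. Let $f(v)=(p-\phi(v))\one\{v\ge p\}$ be either of its integrands. As $\phi$ is nondecreasing with values in $[\Phi_0,H]$, the sets $\{f>s\}$ and $\{f<-s\}$ are intervals for $s>0$. They are empty once $s\ge p-\Phi_0$ and $s\ge H-p$, respectively. Integrating~\eqref{eq:accurate} over $s$ gives
\[
|\E_{F_i}f-\E_{G_i}f|\ \le\ \gamma\,\E_{F_i}|f|+B\beta_i\ \le\ \gamma\,\E_{F_i}[\,2H-\phi(v);\ v\ge p\,]+B\beta_i ,
\]
where the last step uses $|p-\phi|\le(H-p)+(H-\phi)$. Therefore
\begin{align}
\E_{F_i}[\,p;\ v\ge p\,]&\le\E_{F_i}[\,(1-\gamma)\phi_i^+(v)+2\gamma H;\ v\ge p\,]+B\beta_i+T_i &&\text{for every price $p$,}\label{eq:upper}\\
\E_{F_i}[\,p;\ v\ge p\,]&\ge\E_{F_i}[\,(1+\gamma)\phi_i^-(v)-2\gamma H;\ v\ge p\,]-B\beta_i &&\text{for every threshold $p$.}\label{eq:lower}
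\end{align}
For $p>H$, inequality~\eqref{eq:upper} holds by the definition of $T_i$, since $\phi_i^+=H$ on $[p,\infty)$. Both inequalities are trivial for $p=\infty$.

Next we sum over bidders. Define
\[
W^+(\vals)=\max_{X\in\X}\ \sum_{i\in X}\phi_i^+(v_i),
\qquad
W^-(\vals)=\max_{X\text{ eligible}}\ \sum_{i\in X}\phi_i^-(v_i).
\]
Both are nonnegative because $\emptyset\in\X$, and the winners of $\A_G$ attain $W^-$. The price offered to bidder $i$ is independent of $v_i$. Conditioning on the other bids, we may thus apply~\eqref{eq:upper} to any truthful auction and~\eqref{eq:lower} to $\A_G$. Since there are at most $r$ winners, summing over $i$ gives
\[
\opt\le\E[W^+]+\eta+T,
\qquad
\rev(\A_G)\ge\E[W^-]-\eta .
\]

Finally, $W^+$ is attained by an eligible set. Indeed, a bidder of level $-1$ has $\phi_i^+=\Phi_0$. If $\X$ is downward closed, she contributes $0$ and can be dropped. Otherwise any set containing her has total at most $\Phi_0+(r-1)H=0$, and can be replaced by $\emptyset$. Summing $\phi_i^+\le(1+a)\phi_i^-+b$ over this eligible set gives $W^+\le(1+a)W^-+rb$, and the lemma follows.
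\end{proof}

\subsection{Accuracy from Samples}\label{sec:sampling}

Given $m$ independent profiles from $F$, let $\hat F_i$ be the empirical distribution of bidder $i$'s values, and let $\hat F=(\hat F_1,\dots,\hat F_n)$. Our learning algorithm outputs $\A_{\hat F}$. All that remains is a routine Chernoff bound on the line; compare~\cite[Lemma~5]{GHZ19}.

\begin{lemma}\label{lem:sample}
Let $0<\eta\le rH$ and $C=8rHB/\eta^2$. If $m\ge C\,(2n\ln(15m)+\ln\frac1\delta)$, then $\hat F$ is $\eta$-accurate with probability at least $1-\delta$. In particular, $O\big(C\,(n\log(Cn)+\log\frac1\delta)\big)$ samples suffice.
\end{lemma}

\begin{proof}
Put $\gamma=\eta/(4rH)$. Generate bidder $i$'s samples by applying her quantile function to $m$ uniform points of $[0,1)$. An interval $I$ pulls back to an interval $J$ of length $|J|=F_i(I)$ that contains $N(J)=m\hat F_i(I)$ of the points. Let
\[
D(J)=\big|N(J)-m|J|\big|-\gamma m|J| .
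\]
For fixed $J$ the count $N(J)$ is binomial, so for $\lambda=\pm\gamma$ we have
$\E\,e^{\lambda(N(J)-m|J|)}\le e^{m|J|(e^\lambda-1-\lambda)}\le e^{\gamma^2m|J|}$.
Hence $\E\,e^{\gamma D(J)}\le2$.

Cut $[0,1)$ into $m$ equal cells. Let $Z_i$ be the maximum of $D$ over the at most $2m^2$ intervals that are unions of cells, including the empty one. Given any interval $J$, pass to the union of the cells that meet $J$ if $N(J)\ge m|J|$, and to the union of the cells inside $J$ otherwise. This changes $m|J|$ by at most $2$, and so lowers $D$ by at most $2(1+\gamma)\le4$. The first condition in~\eqref{eq:accurate} therefore holds with $\beta_i=(Z_i+4)/m$.

The $\beta_i$ are independent, and $\E\,e^{\gamma m\beta_i}\le4e^4m^2\le(15m)^2$. By Markov's inequality, with probability at least $1-\delta$,
\[
\gamma m\sum_i\beta_i\le2n\ln(15m)+\ln\tfrac1\delta\le m/C .
\]
In that case $B\sum_i\beta_i\le B/(\gamma C)=\eta/2$, while $2\gamma rH=\eta/2$.
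\end{proof}

\section{Single-Item and Matroid Auctions}\label{sec:matroid}

A multiplicative guarantee calls for geometrically spaced costs. Of the matroid axioms, we need only downward closure. In this theorem and the next two, the case $G=F$ is the representation bound and the case $G=\hat F$ is the sample complexity bound.

\begin{theorem}\label{thm:matroid}
Let $\X$ be downward closed, let valuations lie in $[1,H]$, and let $0<\eps\le\frac12$. There are scores with $t=O(\frac1\eps+\log_{1+\eps}H)$ such that $\rev(\A_G)\ge(1-\eps)\opt$ for $G=F$, and also for $G=\hat F$ with probability at least $1-\delta$, given
\[
m=O\left(\frac{H^2}{r\eps^2}\left(n\log\frac{nH}{\eps}+\log\frac1\delta\right)\right)\text{ samples.}
\]
\end{theorem}

\begin{proof}
Put $a=b=\eps/4$ and $\eta=ar$. Take $t=\lceil\log_{1+a}(H+1)\rceil$ and $\Phi_\tau=(1+a)^\tau-1$ for $\tau<t$. Offering price $1$ to the members of a largest feasible set shows that $\opt\ge r$, so $rb=\eta\le a\,\opt$. For $\eta$-accurate $G$, Lemma~\ref{lem:revenue} gives
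\[
\rev(\A_G)\ge\left(\frac{1-2a}{1+a}-a\right)\opt\ge(1-4a)\opt .
\]
Now apply Lemma~\ref{lem:sample} with $B=H$.
\end{proof}

\section{Unbounded MHR Distributions}\label{sec:mhr}

Write $q_i(p)=F_i([p,\infty))$. The \emph{monotone hazard rate (MHR)} condition says that $-\ln q_i$ is convex. Since $q_i(0)=1$, it implies $q_i(sp)\le q_i(p)^s$ for $s\ge1$. This lets us choose a cap $H$ for which the tail term $T$ is negligible. The same reduction is made in~\cite{MR15} through an extreme-value theorem of Cai and Daskalakis~\cite{CD11}; here a direct estimate suffices.

\begin{theorem}\label{thm:mhr}
Consider one item and MHR bidders, and let $0<\eps\le\frac12$. There are a cap $H=O(\opt\cdot\log\frac1\eps)$ and scores with $t=O(\frac1\eps\log\frac1\eps)$ such that $\rev(\A_F)\ge(1-\eps)\opt$. With probability at least $1-\delta$, the same holds for $\A_{\hat F}$ with a cap and scores computed from the data, given
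\[
m=O\left(\left(\frac1\eps\log\frac1\eps\right)^{2}\left(n\log\frac n\eps+\log\frac1\delta\right)\right)\text{ samples.}
\]
\end{theorem}

\begin{proof}
Let $\alpha$ satisfy $\frac14\le\pr[\max_iv_i\ge\alpha]\le\frac34$. Offering price $\alpha$ to the bidders in turn shows that $\opt\ge\alpha/4$. Since $\prod_i(1-q_i(\alpha))\ge\frac14$, we have $q_i(\alpha)\le\frac34$ for all $i$, and $\sum_iq_i(\alpha)\le\ln4<2$. For $H=K\alpha$ with $K\ge1$, it follows that
\[
T\le\sum_i\sup_{s\ge K}\,s\alpha\,q_i(\alpha)^s\le2\alpha\sup_{s\ge K}\,s\left(\tfrac34\right)^{s-1}.
\]
Put $\eta=\eps\alpha/16$, and choose $K=O(\log\frac1\eps)$, depending only on $\eps$, so that the right side is at most $\eta$. Divide $[0,H]$ into $t=\lceil16K/\eps\rceil$ equal steps. For $\eta$-accurate $G$, Lemma~\ref{lem:revenue} with $a=0$ and $b=\eta$ gives $\opt-\rev(\A_G)\le4\eta\le\eps\,\opt$.

To find $\alpha$, take a median of $\max_iv_i$ over $k=\lceil8\ln\frac4\delta\rceil$ separate samples. By Hoeffding's inequality, it falls outside the required range with probability at most $2e^{-k/8}\le\delta/2$. Apply Lemma~\ref{lem:sample} to the other samples, with failure probability $\delta/2$ and $C=O(K^2/\eps^2)$.
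\end{proof}

These auctions never charge more than $H$, so they are $H$-truncated in the sense of~\cite{MR15}.

\section{Arbitrary Single-Parameter Settings}\label{sec:general}

For an additive guarantee, equally spaced costs work in every setting.

\begin{theorem}\label{thm:general}
Let $\X$ be any single-parameter setting, let valuations lie in $[0,H]$, and let $0<\eps\le rH$. There are scores with $t=\lceil3r^2H/\eps\rceil$ such that $\rev(\A_G)\ge\opt-\eps$ for $G=F$, and also for $G=\hat F$ with probability at least $1-\delta$, given
\[
m=O\left(\left(\frac{rH}{\eps}\right)^2\left(n\log\frac{2nrH}{\eps}+\log\frac1\delta\right)\right)\text{ samples.}
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/3$ and divide $[\Phi_0,H]$ into $t$ equal steps, each of length $B/t\le\eta/r$. For $\eta$-accurate $G$, Lemma~\ref{lem:revenue} with $a=0$ and $b=\eta/r$ gives $\opt-\rev(\A_G)\le3\eta$. Now apply Lemma~\ref{lem:sample} with $B\le rH$.
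\end{proof}

\begin{remark}[Tightness]
For $H=1$ the bound is $\tilde O(nr^2/\eps^2)$. In downward-closed settings $B=H$, and the same proof gives $\tilde O(nr/\eps^2)$. Up to logarithmic factors, these are the rates shown to be optimal in~\cite{GHZ19,CHMY22}; the model of~\cite{CHMY22} also permits fractional allocations.
\end{remark}

\section{The Pseudo-Dimension of $t$-Level Auctions}\label{sec:pdim}

All four rows of the table are now proved. This section recovers the remaining claims of~\cite{MR15}. A class of auctions \emph{shatters} the profiles $\vals^1,\dots,\vals^m$ if there are targets $z^1,\dots,z^m$ such that, for every $S\subseteq\{1,\dots,m\}$, some auction in the class earns at least $z^j$ on $\vals^j$ exactly when $j\in S$. Its \emph{pseudo-dimension} is the largest such $m$.

As in~\cite{MR15}, and in the general framework of Balcan, Sandholm and Vitercik~\cite{BSV18}, we use the fact that revenue is piecewise linear in the thresholds. The saving comes from never comparing thresholds of different bidders, and from using that each bidder's thresholds are sorted.

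\begin{theorem}\label{thm:pdim}
In every single-parameter setting, $\Ct$ has pseudo-dimension $O(nt\log2n)$. The same holds for any other fixed monotone rule that selects winners of nonnegative level from the bidders' levels.
\end{theorem}

\begin{proof}
Put $d=nt$, and suppose that $m=xd$ profiles are shattered, with $x\ge1$. Bidder $i$'s levels in these profiles are determined by the $t$ counts $|\{j:v_i^j<\ell_{i,\tau}\}|$, which form a nondecreasing sequence in $\{0,\dots,m\}$. So there are at most $\binom{m+t}{t}^n\le(e(xn+1))^d$ ways to assign all the levels.

Once the levels are fixed, so are the winners and the index of the threshold that each winner pays. Revenue minus target is then an affine function of the $d$ thresholds, for each profile. Let $P(m,d)$ be the largest number of patterns of signs ($\ge0$ or $<0$) of $m$ affine functions on $\R^d$. The points with a given pattern form a convex set, and a further function splits this set only if its zero hyperplane meets it. Thus $P(m,d)\le P(m-1,d)+P(m-1,d-1)$, and by induction $P(m,d)\le\sum_{k\le d}\binom mk\le(ex)^d$.

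Multiplying the two counts and taking $d$th roots gives $2^x\le e^2x(xn+1)$, so $x=O(\log2n)$.
\end{proof}

We now use, for the only time, the standard uniform convergence theorem~\cite{AB99}. For a class of $[0,U]$-valued functions of pseudo-dimension $d$ and for $0<\eta\le U$, a sample of size $O((U/\eta)^2(d\log(2U/\eta)+\log(1/\delta)))$ puts every empirical mean within $\eta$ of its expectation, with probability at least $1-\delta$.

\begin{corollary}
In the settings of Theorems~\ref{thm:matroid}, \ref{thm:mhr} and~\ref{thm:general}, let $\rho$ be $H/\eps$, $\frac1\eps\log\frac1\eps$ and $rH/\eps$, respectively. Given
\[
O\left(\rho^2\left(nt\log(2n)\log(2\rho)+\log\tfrac1\delta\right)\right)
\]
samples, with probability at least $1-\delta$ every empirical revenue maximizer over $\Ct$ meets the guarantee of that theorem with $3\eps$ in place of $\eps$. In the MHR case, empirical revenues are truncated at $H$.
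\end{corollary}

\begin{proof}
Take $(U,\eta)=(rH,\eps r)$, $(H,\eps\alpha/4)$ and $(rH,\eps)$, respectively. An empirical maximizer has expected revenue at least $\rev(\A_F)-2\eta$, and $\eta\le\eps\,\opt$ in the first two cases. In the MHR case, truncation does not increase the pseudo-dimension, does not affect $\A_F$, and can only understate the revenue of another auction.
\end{proof}

Since $r\le n$, these sample sizes are at most those of~\cite[Corollaries 3.6, 4.3, 5.6 and 6.3]{MR15}.

\section*{Open Questions}

We do not know whether the factor $\log 2n$ in Theorem~\ref{thm:pdim} is necessary. We have also not treated unbounded regular distributions, for which Guo, Huang and Zhang~\cite{GHZ19} give nearly tight bounds. Lemma~\ref{lem:telescope} holds for every distribution, and it would be interesting to know whether it leads to an equally short proof of those bounds.

\end{document}
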